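\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,bm,enumerate,natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\bm{1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\sc Network Cluster Independence\\ via Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

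\begin{document}
\maketitle

\begin{abstract}
\noindent \cite{leung} shows that clusters of network-dependent data are asymptotically uncorrelated when their conductance vanishes, and that this condition cannot be dropped. We give a simpler proof. Call two units near if each is among the $K$ units closest to the other. Each unit on a cluster boundary accounts for at most $K^2$ near pairs that straddle two clusters. The pairs that are not near have total covariance $O(n/K)$, however the clusters are drawn. These two observations prove sufficiency, and necessity follows from an exact identity. The same argument works under a weaker restriction on neighborhood sizes, allows any number of clusters, and gives a sharp rate.
\end{abstract}

\section{Introduction}\label{sintro}

Inference with a few large clusters relies on the cluster-level estimates being asymptotically independent \citep{bch,crs,im}. For clusters cut from a single network, the main theorem of \cite{leung} supplies a primitive condition. Under weak network dependence, the limiting covariances between clusters are zero if each cluster has vanishing conductance, meaning that a negligible share of its links lead outside. A companion result shows that the condition is necessary.

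The difficulty is that the assumptions control neighborhood sizes only on average. A small boundary might consist of exactly those units whose neighborhoods are large, and it could then bring many pairs from different clusters within a short distance of each other. Leung handles this by counting such pairs separately at every distance and separating the boundary from the neighborhood sizes with H\"older's inequality.

\bigskip
\noindent {\bf Contributions.} We remove the difficulty by measuring closeness with nearest-neighbor rank in place of distance. A unit may have arbitrarily many others within distance two, but it has at most $K$ nearest neighbors of rank $K$ or less. The count of near pairs therefore needs no assumption on the network, and Markov's inequality disposes of the remaining pairs.

This proves Leung's sufficiency theorem under its original hypotheses (Theorem \ref{suff}). Changing one line gives a finite-sample bound that uses moments of neighborhood sizes of order just above one, where the original uses moments of order above two (Proposition \ref{rate}). An example shows that the exponent in this bound is optimal and that moments of order one do not suffice. We also prove the necessity theorem (Theorem \ref{nec}). The proofs are self-contained and include the standard covariance inequality that the original proof cites.

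\bigskip
\noindent {\bf Related Literature.} Both theorems are due to \cite{leung}, and we know of no other proof of them. We take two ideas from that paper: a shortest path between clusters must meet the boundary, and necessity can be shown with data that are correlated only along links. The dependence concept and the covariance inequality come from \cite{kms}, who build on \cite{dl}.

Separating nearby from distant observations is a standard device for dependent data, usually with a cutoff in distance. Small-boundary results are given by \cite{bch} for Euclidean locations and by \cite{chkv} for metric spaces satisfying a growth condition. \cite{sz} separate network clusters by buffer regions, assuming that all neighborhoods grow at most polynomially. Leung's theorem imposes no such uniform bound on growth.

The geometric fact we use is that the rank of a destination cannot increase as one moves toward it along a shortest path. This is well known in the literature on compact routing \citep{ablp,agmnt}; see Property 1 of \cite{rt}. Up to the treatment of ties, our near pairs form the mutual nearest-neighbor graph familiar from spectral clustering \citep{vl}. What we add is the use of these objects to bound covariances.

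Section \ref{ssetup} fixes notation, Section \ref{ssum} explains the argument, and Section \ref{smain} states the assumptions and results. Section \ref{sconc} concludes. Proofs are in Appendix \ref{sproofs}.

\section{Setup}\label{ssetup}

Let $\bm{A}$ be the adjacency matrix of a nonrandom, undirected, unweighted network without self-links on $\N_n=\{1,\dots,n\}$. Write $d(i,j)$ for the length of a shortest path from $i$ to $j$, with $d(i,j)=\infty$ for units in different components. Neighborhoods and the moments of their sizes are denoted by
\[
  \N(i,s)=\{j\colon d(i,j)\le s\}, \qquad M_n(s,k)=\frac1n\sum_{i=1}^n\abs{\N(i,s)}^k .
\]
Each unit carries a mean-zero random vector $X_i\in\R^q$, whose law may vary with $i$ and $n$. In the GMM setting of \cite{leung}, $X_i=g(W_i,\theta_0)$ is the moment function evaluated at the true parameter. For vectors and matrices, $\norm{\cdot}$ is the largest absolute entry. Let $\gamma_{ij}=\norm{\E[X_iX_j']}$, so that $\gamma_{ij}=\gamma_{ji}$.

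The clusters $\C_1,\dots,\C_L$ partition $\N_n$. They have sizes $n_\ell=\abs{\C_\ell}$ and sums $Z_\ell=\sum_{i\in\C_\ell}X_i$. A {\em cross pair} is an ordered pair of units in different clusters, and a {\em boundary unit} is a unit linked to a cluster other than its own. The quantity we bound is
\begin{equation}\label{Gamma}
  \Gamma_n=\frac1n\sum_{(i,j)\text{ cross}}\gamma_{ij}
  \ \ge\ \frac1n\norm{\cov(Z_\ell,Z_m)} \qquad (\ell\neq m).
\end{equation}

\section{Summary of the Argument}\label{ssum}

\subsection{Conductance}

\begin{definition}
For $S\subseteq\N_n$, let $\abs{\partial S}=\sum_{i\in S}\sum_{j\notin S}A_{ij}$ and $\vol(S)=\sum_{i\in S}\sum_{j}A_{ij}$. The {\em conductance} of $S$ is $\phi(S)=\abs{\partial S}/\vol(S)$, with $0/0=0$.
\end{definition}

Let $\delta(\bm{A})=\vol(\N_n)/n$ be the average degree and $b_n=\delta(\bm{A})\max_\ell\phi(\C_\ell)$. Leung's condition is $b_n\to0$. It enters our proof only through
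\begin{equation}\label{bdry}
  \#\{\text{boundary units}\}\le\sum_{\ell=1}^L\abs{\partial\C_\ell}
  =\sum_{\ell=1}^L\phi(\C_\ell)\vol(\C_\ell)\le nb_n .
\end{equation}

\subsection{Ranks}

\begin{definition}\label{drank}
For $i,j$ in the same component, the {\em rank} of $j$ from $i$ is
\[
  r_i(j)=\abs{\N(i,d(i,j))},
\]
the number of units at least as close to $i$ as $j$ is. Given $K>0$, the pair $(i,j)$ is {\em near} if $r_i(j)\le K$ and $r_j(i)\le K$, and {\em far} otherwise.
\end{definition}

\noindent {\bf Intuition.} Both ends of a near cross pair are among the $K$ nearest neighbors of one boundary unit, so there are at most $K^2nb_n$ such pairs. Weak dependence keeps the rank-weighted sum $\sum_{i\neq j}r_i(j)\gamma_{ij}$ of order $n$, so far pairs contribute $O(n/K)$. Hence $\Gamma_n=O(K^2b_n+1/K)$, and we let $n$ and then $K$ tend to infinity.

\bigskip
\noindent {\bf Comparison.} After applying the covariance inequality, the original proof bounds the number of cross pairs at each distance $s$ by a fourfold sum over the two ends, a boundary unit, and the position of that unit on the path. It then applies H\"older's inequality, bounds the resulting mixed moment of two neighborhood sizes, and sums over $s$. Our proof has none of these steps, because the boundary and the neighborhood sizes never appear in the same estimate. Near pairs are counted once for all distances, and the bound for far pairs does not involve the clusters.

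\section{Asymptotic Theory}\label{smain}

We state the five assumptions of \cite{leung} in our notation, keeping their numbering. Limits are taken as $n\to\infty$.

\begin{assump}[Limit Sequence]\label{aseq}
$L$ does not vary with $n$, and $n_\ell/n\to\rho_\ell\in[0,1]$ for each $\ell$.
\end{assump}

Part (b) of the next assumption needs more notation. Let $\N^\partial(i,s)=\{j\colon d(i,j)=s\}$, take an empty maximum to be zero, and set
\begin{align*}
  \Delta_n(s,m;k)&=\frac1n\sum_{i=1}^n\max_{j\in\N^\partial(i,s)}\abs{\N(i,m)\setminus\N(j,s-1)}^k,\\
  c_n(s,m;k)&=\inf_{\alpha>1}\Delta_n(s,m;k\alpha)^{1/\alpha}
  \Big(\frac1n\sum_{i=1}^n\abs{\N^\partial(i,s)}^{\alpha/(\alpha-1)}\Big)^{1-1/\alpha}.
\end{align*}

\begin{assump}[Weak Network Dependence I]\label{apsi}\hfill
\begin{enumerate}[(a)]
\item There are $C>0$ and a bounded array $\psi_n(s)\ge0$, with $\psi_n(0)=1$ and $\lim_{s\to\infty}\sup_n\psi_n(s)=0$, for which the following holds. If $H,H'\subseteq\N_n$ are at distance at least $s\ge1$ and $f,f'$ are bounded, real-valued Lipschitz functions, then, writing $X_H=(X_i)_{i\in H}$,
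\[
  \abs{\cov(f(X_H),f'(X_{H'}))}\le C\abs{H}\abs{H'}(\norm{f}_\infty+\Lip f)(\norm{f'}_\infty+\Lip f')\,\psi_n(s).
\]
\item For some $p>4$ and $m_n\to\infty$, we have $n^{3/2}\psi_n(m_n)^{1-1/p}\to0$ and
\[
  n^{-k/2}\sum_{s\ge0}c_n(s,m_n;k)\,\psi_n(s)^{1-(2+k)/p}\to0 \qquad (k=1,2).
\]
\end{enumerate}
\end{assump}

\begin{assump}[Regularity]\label{areg}
(a) For all $\ell,m$, the matrix $\cov(Z_\ell,Z_m)/\sqrt{n_\ell n_m}$ has a finite limit $\bm{\Sigma}_{\ell m}$, which is positive definite when $\ell=m$. (b) $\mu=\sup_n\max_i\E[\norm{X_i}^p]$ is finite.
\end{assump}

\noindent Under Assumptions \ref{aseq}--\ref{areg}, \cite{leung} deduces from the central limit theorem of \cite{kms} that $n^{-1/2}(Z_\ell)_{\ell=1}^L$ is asymptotically normal with covariance blocks $\sqrt{\rho_\ell\rho_m}\,\bm{\Sigma}_{\ell m}$. This is why zero off-diagonal blocks amount to asymptotic independence. Our proof of sufficiency uses neither that result nor the limits in Assumption \ref{apsi}(b).

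\begin{assump}[Conductance]\label{acond}
$b_n\to0$.
\end{assump}

\begin{assump}[Weak Network Dependence II]\label{apsi2}
There is $\epsilon>0$ such that
\[
  \sum_{s=1}^n s\,M_n(s,2+2\epsilon)^{1/(1+\epsilon)}\psi_n(s)^{1-2/p}=O(1).
\]
\end{assump}

\noindent This is more than we need. For $\eta\ge0$, define
\[
  B_n(\eta)=\sum_{s=1}^n M_n(s,1+\eta)\,\psi_n(s)^{1-2/p}.
\]
Jensen's inequality gives $M_n(s,2)\le M_n(s,2+2\epsilon)^{1/(1+\epsilon)}$, so Assumption \ref{apsi2} implies
\begin{equation}\label{B}
  B_n(1)=O(1),
\end{equation}
and we use only this consequence.

\begin{theorem}[Sufficiency]\label{suff}
If Assumptions \ref{aseq}--\ref{apsi2} hold, then $\sqrt{\rho_\ell\rho_m}\,\bm{\Sigma}_{\ell m}=\bm{0}$ whenever $\ell\neq m$.
\end{theorem}

\noindent This is Theorem 1 of \cite{leung}. As there, the shares $\rho_\ell$ may be zero.

\begin{theorem}[Necessity]\label{nec}
On any sequence of networks with uniformly bounded degrees, there is a scalar process $\{X_i\}$ that satisfies Assumptions \ref{apsi}, \ref{areg}(b), and \ref{apsi2} and has the following property. Take any clusters satisfying Assumption \ref{aseq}, $\min_\ell\rho_\ell>0$, and $\liminf_n\min_\ell\vol(\C_\ell)/n_\ell>0$ for which the limits $\bm{\Sigma}_{\ell m}$ exist. Then Assumption \ref{areg}(a) holds, and if Assumption \ref{acond} fails, $\sqrt{\rho_\ell\rho_m}\,\bm{\Sigma}_{\ell m}\neq0$ for some $\ell\neq m$.
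\end{theorem}

\noindent Theorem 2 of \cite{leung} asserts this for some sequence of networks with $\delta(\bm{A})=O(1)$. Existence of the limits is a condition on the clusters, which that statement also presupposes.

The proof of Theorem \ref{suff} gives the following bound with no further work.

\begin{proposition}[Rate]\label{rate}
Suppose Assumptions \ref{apsi}(a) and \ref{areg}(b) hold for some $p>2$. There is a constant $C_0$ such that, for every $n$, every $\eta>0$, and every partition into any number of clusters,
\[
  \Gamma_n\le C_0\,(1+2B_n(\eta))\,b_n^{\eta/(2+\eta)}.
\]
\end{proposition}

\noindent Thus Assumption \ref{apsi2} can be replaced in Theorem \ref{suff} by $B_n(\eta)=O(1)$ for some $\eta>0$. Appendix \ref{sveri} compares the two conditions. The next example shows that, under the hypotheses of the proposition, the exponent cannot be raised and $\eta=0$ is not enough.

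\begin{example}\label{estar}
Fix $\eta\ge0$ and let $k\to\infty$. Form each of two clusters from a star on $k$ units and $\lceil k^{2+\eta}\rceil$ isolated links, and join the centers of the two stars. Then $n\asymp k^{2+\eta}$ and $b_n=2/n$. Give the $2k$ star units one common uniform random sign and every other unit its own independent sign. Assumption \ref{apsi}(a) holds with $\psi_n(s)=\ind\{s\le3\}$, and $B_n(\eta)\le3\,[(2k)^{2+\eta}/n+2^{1+\eta}]=O(1)$. However,
\[
  \cov(Z_1,Z_2)/n=k^2/n\asymp b_n^{\eta/(2+\eta)}.
\]
For $\eta=0$, the left side tends to $1/4$ although $b_n\to0$.
\end{example}

\begin{remark}
Under Assumption \ref{apsi2}, Proposition \ref{rate} gives the rate $b_n^{1/3}$. Leung's theorem states no rate, but its proof yields $b_n^{\epsilon/(1+\epsilon)}$, which is faster when $\epsilon>1/2$. That rate can also be obtained without the fourfold sum. Both ends of a cross pair at distance $s$ lie in $\N(u,s)$ for some boundary unit $u$. By H\"older's inequality and \eqref{bdry}, the number of these pairs is therefore at most
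\[
  \sum_{u\text{ boundary}}\abs{\N(u,s)}^2\le n\,b_n^{\epsilon/(1+\epsilon)}M_n(s,2+2\epsilon)^{1/(1+\epsilon)}.
\]
Now apply Lemma \ref{lcov} below and sum over $s$. Unlike the rank argument, this abridgment of the original proof still needs moments of order above two.
\end{remark}

\section{Conclusion}\label{sconc}

Low-conductance clusters are asymptotically uncorrelated because nearly all covariance lies between mutual nearest neighbors, and a small boundary can separate only a few of these. The second fact holds in every network, and the first requires little more than summability of the covariance bounds. Neither depends on the number of clusters.

\appendix
\numberwithin{equation}{section}

\section{Appendix}

\subsection{Proofs}\label{sproofs}

We begin with a standard inequality for a single pair of units. It is the special case of Corollary A.2 of \cite{kms} that the original proof cites. We include the usual truncation argument for completeness.

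\begin{lemma}\label{lcov}
Under Assumptions \ref{apsi}(a) and \ref{areg}(b) with $p>2$, there is a constant $C_0$ such that $\gamma_{ij}\le C_0\min\{1,\psi_n(s)^{1-2/p}\}$ whenever $d(i,j)\ge s\ge1$. In particular, $\gamma_{ij}=0$ if $d(i,j)=\infty$.
\end{lemma}

\begin{proof}
Let $U$ and $V$ be coordinates of $X_i$ and $X_j$, let $U_t,V_t$ be their values clipped to $[-t,t]$, and let $Y=\max\{\abs{U},\abs{V}\}$. Then $\E\abs{UV-U_tV_t}\le\E[Y^2\ind\{Y>t\}]\le2\mu t^{2-p}$. Since $\E[U]=0$, also $\abs{\E[U_t]\E[V_t]}\le t\,\E\abs{U-U_t}\le\mu t^{2-p}$. Applying Assumption \ref{apsi}(a) to $\cov(U_t,V_t)$ gives
\[
  \abs{\E[UV]}\le C(1+t)^2\psi_n(s)+3\mu t^{2-p}.
\]
Take $t=\psi_n(s)^{-1/p}$, or $t\to\infty$ if $\psi_n(s)=0$, and use the boundedness of $\psi_n(s)$. For the last claim, let $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
Fix $K>0$. By Lemma \ref{lcov}, we may restrict all sums to pairs in the same component.

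\medskip
\noindent{\em Near pairs.} Let $(i,j)$ be a near cross pair. A shortest path from $i$ to $j$ contains a boundary unit $u$. The triangle inequality gives $\N(u,d(u,j))\subseteq\N(i,d(i,j))$, so $r_u(j)\le r_i(j)\le K$. By symmetry, $r_u(i)\le K$. At most $K$ units $v$ satisfy $r_u(v)\le K$, since all of them are counted in the rank of the one farthest from $u$. By \eqref{bdry}, there are thus at most $K^2nb_n$ near cross pairs, and each has $\gamma_{ij}\le C_0$.

\medskip
\noindent{\em Far pairs.} A far pair satisfies $r_i(j)+r_j(i)>K$. At most $\abs{\N(i,s)}$ units lie at distance $s$ from $i$, and each has rank $\abs{\N(i,s)}$ from $i$. By the symmetry of $\gamma_{ij}$ and Lemma \ref{lcov},
\[
  \sum_{(i,j)\text{ far, cross}}\gamma_{ij}
  \le\frac2K\sum_{i\neq j}r_i(j)\,\gamma_{ij}
  \le\frac{2C_0}K\sum_{s=1}^n\sum_{i=1}^n\abs{\N(i,s)}^2\psi_n(s)^{1-2/p}
  =\frac{2C_0\,nB_n(1)}K .
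\]

Adding the two bounds gives $\Gamma_n\le C_0(K^2b_n+2B_n(1)/K)$. Let $n\to\infty$ and then $K\to\infty$. Assumption \ref{acond} and \eqref{B} show that $\Gamma_n\to0$. By \eqref{Gamma}, for $\ell\neq m$,
\[
  \sqrt{\rho_\ell\rho_m}\,\bm{\Sigma}_{\ell m}=\lim_{n\to\infty}\frac1n\cov(Z_\ell,Z_m)=\bm{0}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
Attach independent uniform random signs $\xi_i$ to the units and $\xi_{ij}=\xi_{ji}$ to the links, and let $X_i=\xi_i+\sum_{j\colon A_{ij}=1}\xi_{ij}$. Then $\cov(X_i,X_j)=A_{ij}$ for $i\neq j$, so
\begin{equation}\label{ident}
  \frac{\abs{\partial\C_\ell}}n=\frac1n\sum_{m\neq\ell}\cov(Z_\ell,Z_m)
  \to\sum_{m\neq\ell}\sqrt{\rho_\ell\rho_m}\,\bm{\Sigma}_{\ell m}.
\end{equation}
By hypothesis, $\liminf_n\vol(\C_\ell)/n>0$ and $\delta(\bm{A})=O(1)$. If every off-diagonal term is zero, \eqref{ident} therefore gives $b_n\to0$, which is Assumption \ref{acond}.

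It remains to check the other assumptions. Let $D$ bound the degrees and fix any $p>4$. Assumption \ref{areg} holds because $\abs{X_i}\le D+1$ and $\operatorname{Var}(Z_\ell)\ge n_\ell$. Sets of units at distance two or more share no signs, so Assumption \ref{apsi}(a) holds with $C=1$ and $\psi_n(s)=\ind\{s\le1\}$. The sum in Assumption \ref{apsi2} is then at most $(D+1)^2$. Finally, $\abs{\N(i,m)}\le(D+1)^m$ gives $c_n(s,m;k)\le(D+1)^{2m+1}$ for $s\le1$ and $k\le2$. Hence Assumption \ref{apsi}(b) holds for any $m_n\to\infty$ with $m_n=o(\log n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rate}]
Repeat the two estimates in the proof of Theorem \ref{suff}, neither of which involves $L$, now using $r_i(j)^\eta+r_j(i)^\eta>K^\eta$ for far pairs. This gives $\Gamma_n\le C_0(K^2b_n+2B_n(\eta)K^{-\eta})$ for every $K>0$. Take $K=b_n^{-1/(2+\eta)}$, or $K\to\infty$ if $b_n=0$.
\end{proof}

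\subsection{Verifying the Dependence Condition}\label{sveri}

Suppose $\psi_n(s)\le e^{-cs}$ and $\max_i\abs{\N(i,s)}\le C_1e^{\beta s}$ for positive constants $c,C_1,\beta$. \citet[][Appendix A.2]{leung} verifies Assumption \ref{apsi2} when $(1-2/p)c>2\beta$. For our condition,
\[
  B_n(\eta)\le C_1^{1+\eta}\sum_{s\ge1}e^{[(1+\eta)\beta-(1-2/p)c]s},
\]
which is finite for small $\eta>0$ as soon as $(1-2/p)c>\beta$. The decay rate needed to make the covariances between clusters vanish is thus halved.

\begin{thebibliography}{99}

\bibitem[Abraham et~al.(2008)]{agmnt}
Abraham, I., C.~Gavoille, D.~Malkhi, N.~Nisan, and M.~Thorup (2008). ``Compact Name-Independent Routing with Minimum Stretch.'' {\em ACM Transactions on Algorithms} 4(3).

\bibitem[Awerbuch et~al.(1990)]{ablp}
Awerbuch, B., A.~Bar-Noy, N.~Linial, and D.~Peleg (1990). ``Improved Routing Strategies with Succinct Tables.'' {\em Journal of Algorithms} 11(3), 307--341.

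\bibitem[Bester et~al.(2011)]{bch}
Bester, C.~A., T.~G. Conley, and C.~B. Hansen (2011). ``Inference with Dependent Data Using Cluster Covariance Estimators.'' {\em Journal of Econometrics} 165(2), 137--151.

\bibitem[Canay et~al.(2017)]{crs}
Canay, I.~A., J.~P. Romano, and A.~M. Shaikh (2017). ``Randomization Tests Under an Approximate Symmetry Assumption.'' {\em Econometrica} 85(3), 1013--1030.

\bibitem[Cao et~al.(2021)]{chkv}
Cao, J., C.~Hansen, D.~Kozbur, and L.~Villacorta (2021). ``Inference for Dependent Data with Learned Clusters.'' arXiv:2107.14677.

\bibitem[Doukhan and Louhichi(1999)]{dl}
Doukhan, P., and S.~Louhichi (1999). ``A New Weak Dependence Condition and Applications to Moment Inequalities.'' {\em Stochastic Processes and their Applications} 84(2), 313--342.

\bibitem[Ibragimov and M\"uller(2010)]{im}
Ibragimov, R., and U.~K. M\"uller (2010). ``$t$-Statistic Based Correlation and Heterogeneity Robust Inference.'' {\em Journal of Business \& Economic Statistics} 28(4), 453--468.

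\bibitem[Kojevnikov et~al.(2021)]{kms}
Kojevnikov, D., V.~Marmer, and K.~Song (2021). ``Limit Theorems for Network Dependent Random Variables.'' {\em Journal of Econometrics} 222(2), 882--908.

\bibitem[Leung(2023)]{leung}
Leung, M.~P. (2023). ``Network Cluster-Robust Inference.'' {\em Econometrica} 91(2), 641--667. arXiv:2103.01470.

\bibitem[Roditty and Tov(2014)]{rt}
Roditty, L., and R.~Tov (2014). ``New Routing Techniques and Their Applications.'' arXiv:1407.6730.

\bibitem[Sasaki and Zheng(2026)]{sz}
Sasaki, Y., and B.~Zheng (2026). ``Inference for High-Dimensional Network Data.'' arXiv:2608.26522.

\bibitem[von Luxburg(2007)]{vl}
von Luxburg, U. (2007). ``A Tutorial on Spectral Clustering.'' {\em Statistics and Computing} 17(4), 395--416.

\end{thebibliography}

\end{document}
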